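\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\lberr}{\mathrm{lberr}}
\renewcommand{\epsilon}{\varepsilon}

\title{One Witness per Leaderboard:\\ A Short Proof of the Ladder Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A public leaderboard scores submissions on a holdout set, and each submission
may be designed using the scores of earlier ones. Blum and Hardt showed that
their Ladder mechanism remains accurate under this feedback. Their proof and its
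later refinements establish uniform convergence over all the classifiers that a
participant could be led to submit.

We give a shorter proof that does not go through uniform convergence. Whether a
sequence of scores is wrong can be decided before the holdout set is drawn. For
the Ladder to output a wrong sequence, one fixed classifier must deviate from its
mean in one fixed direction. Hoeffding's inequality and the formula for the number
of multisets then give the full theorem, with a smaller failure probability. A
separate attack shows that the resulting error bound is tight up to a constant
factor.
\end{abstract}

\section{Introduction}

Participants in a machine learning competition submit a classifier, read its
score, and try again. After the first round their classifiers depend on the
holdout set, so concentration bounds for a fixed classifier no longer apply. The
Ladder mechanism of Blum and Hardt~\cite{BH15} limits the damage. It displays a
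score rounded to a multiple of a step size~$\eta$, and changes that score only
when a submission beats it by more than~$\eta$. Their main theorem says that,
with $n$ holdout points, $k$ adaptive submissions and a suitable~$\eta$, the score
stays within $O((\log(kn)/n)^{1/3})$ of the best true loss so far.

The established route to this theorem has four steps. One collects the
classifiers that could be submitted after any partial history. One bounds their
number by designing a binary code. One shows that, with high probability, all
their empirical losses are accurate at once. On that event, one passes from the
best true loss to the best empirical loss, and from there to the displayed score.
This route controls every potential submission, although the theorem concerns
only the displayed scores. We work with the scores directly.

\subsection{Our Contributions}

Our proof rests on the following observation. Fix the participant and the data
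distribution. A sequence of scores then determines the submissions, hence their
true losses, hence \emph{its own error}. The sequences are thus divided into
right and wrong ones in advance, and the sample only selects which one is
displayed.

\begin{enumerate}
\item We show that each wrong sequence is displayed with probability at most
$\exp(-2\epsilon^2n)$, where ``wrong'' means an error above $\epsilon+\eta$. The
argument looks at a single classifier, the \emph{witness} of the sequence. Since
the sequences are monotone, there are few of them, and this completes the proof
(Theorem~\ref{thm:ub}). It needs no tree of histories, no code, no uniform
convergence event and no best empirical loss. It applies to the unmodified Ladder
and implies the theorem of Blum and Hardt for all values of the parameters
(Corollary~\ref{cor:bh}).
\item As a complement, we show that this proof gives the correct order of the
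Ladder's worst-case expected error for every step size $2/k\le\eta\le1$
(Theorem~\ref{thm:lb}). The upper bound does not depend on this part.
\end{enumerate}

\subsection{Related Work}

Blum and Hardt~\cite[Theorem~3.1]{BH15} arrange the potential submissions in a
tree and encode a node by its depth and by the times and values of the updates.
The lecture notes of Roth and Smith~\cite{RS17} derive the bound from general
composition and transfer theorems for compressible transcripts.

The closest work, and the simplest earlier proof that we know, is that of
Zheng~\cite{Zheng15}. He studies a variant of the Ladder without the margin, for
the $0/1$-loss and several accounts. He follows the four steps above with a
better code, which lists the time of an update once for each multiple of $\eta$
that it crosses. This already replaces $\log(kn)$ by $\log k$, and our count of
multisets uses monotonicity to the same effect. We claim neither that improvement
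nor the idea of counting transcripts. Our simplification is to classify complete
outputs and give each wrong one a single witness, which makes the class of
potential submissions unnecessary.

Summing over the possible outputs of a procedure is the description length
principle of Dwork et al.~\cite{DFHPRR15}. Arguing that each bad output is
individually unlikely is the pattern of the classical Occam's razor
bound~\cite{BEHW87}. Union bounds over histories also underlie recent work on
reused benchmarks~\cite{SZSW26,HZ26}, and the first of these papers includes a
lower bound for a class of threshold rules.

Randomized mechanisms can do better than the Ladder, with longer analyses based on
differential privacy. Hardt~\cite{Hardt17} obtains the rate $n^{-2/5}$ up to
logarithmic factors, and Allouah and Duchi~\cite{AD26} extend that approach to
several criteria. Hardt also shows that the exponent $1/3$ cannot be improved for
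a class of Ladder-like mechanisms. Our attack borrows his device of shifting each
query to the current threshold. Like the boosting attack of~\cite{BH15}, it ends
by combining the successful queries.

\subsection{Preliminaries}

We keep the notation of~\cite{BH15}. Classifiers map a domain $X$ to a finite
label set $Y$, and $\ell\colon Y\times Y\to[0,1]$ is a loss function. The sample
$S$ consists of $n$ independent draws $(x_j,y_j)$ from a distribution $\cD$ on
$X\times Y$. A classifier $h$ has empirical and true losses
\[
R_S(h)=\frac1n\sum_{j=1}^n\ell(h(x_j),y_j),
\qquad
R_\cD(h)=\E_{(x,y)\sim\cD}\,\ell(h(x),y).
\]
Logarithms are natural unless a base is shown. The only outside result used in
the upper bound is Hoeffding's inequality~\cite{Hoeffding63}: for a fixed
classifier $h$ and $\epsilon>0$, each of the events
\begin{equation}\label{eq:hoeffding}
R_S(h)>R_\cD(h)+\epsilon
\qquad\text{and}\qquad
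R_S(h)<R_\cD(h)-\epsilon
\end{equation}
has probability at most $\exp(-2\epsilon^2n)$.

\section{Adaptive Submissions and Leaderboard Accuracy}

In round $t$ an analyst $\cA$ submits a classifier
$f_t=\cA(f_1,R_1,\dots,f_{t-1},R_{t-1})$ and receives a score~$R_t$. As
in~\cite{BH15}, the map $\cA$ is deterministic and otherwise arbitrary. In
particular, $f_t$ is a function of $R_1,\dots,R_{t-1}$. Our upper bounds extend to
an analyst with random coins independent of $S$ by conditioning on the coins.

\begin{definition}[\cite{BH15}]
The \emph{leaderboard error} is the largest gap between a score and the best true
loss at that time:
\[
\lberr(R_1,\dots,R_k)=\max_{t\le k}\Bigl|R_t-\min_{i\le t}R_\cD(f_i)\Bigr|.
\]
\end{definition}

\section{The Ladder Mechanism}

Figure~\ref{fig:ladder} recalls the mechanism. Put $m=\lfloor1/\eta+1/2\rfloor$.
Since rounding moves a number by at most $\eta/2$, the update rule gives
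\begin{equation}\label{eq:rule}
R_t\in\{0,\eta,\dots,m\eta\},
\qquad R_t\le R_{t-1},
\qquad R_t\le R_S(f_t)+\eta
\end{equation}
in every round $t\ge1$.

\begin{figure}[ht]
\centering
\setlength{\fboxsep}{2mm}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Input:} Sample $S$ and step size $\eta>0$.

\smallskip
\textbf{Algorithm:} Start from $R_0=\infty$. On receiving $f_t$, output
\[
R_t=\begin{cases}
[R_S(f_t)]_\eta & \text{if } R_S(f_t)<R_{t-1}-\eta \quad\text{(an \emph{update})},\\
R_{t-1} & \text{otherwise.}
\end{cases}
\]
\end{minipage}}
\caption{The Ladder of Blum and Hardt. Here $[x]_\eta$ is a multiple of $\eta$
closest to $x$, with ties broken by any fixed rule.}
\label{fig:ladder}
\end{figure}

\begin{theorem}\label{thm:ub}
For every analyst, every $k\ge1$ and all $\epsilon,\eta>0$, the Ladder satisfies
\[
\Pr\bigl\{\lberr(R_1,\dots,R_k)>\epsilon+\eta\bigr\}
\le\binom{k+m}{m}\exp(-2\epsilon^2n).
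\]
\end{theorem}

\begin{proof}
The output $\bR=(R_1,\dots,R_k)$ is a nonincreasing sequence over $m+1$ values.
Such a sequence is determined by its multiset of entries, so there are
$\binom{k+m}{m}$ of them.

Fix one such sequence $r$, and let $h_1,\dots,h_k$ be the classifiers that the
analyst submits when given the scores~$r$. They do not depend on $S$. Call $r$
\emph{wrong} if $|r_t-\min_{i\le t}R_\cD(h_i)|>\epsilon+\eta$ for some~$t$. The
event in the theorem is that $\bR$ is wrong, so it suffices to show
$\Pr\{\bR=r\}\le\exp(-2\epsilon^2n)$ for each wrong~$r$. Fix a round $t$ at which
$r$ is wrong.
\begin{itemize}
\item If $r_t$ is too high, take $i\le t$ minimizing $R_\cD(h_i)$.
By~\eqref{eq:rule}, the event $\bR=r$ implies
\[
R_S(h_i)\ge r_i-\eta\ge r_t-\eta>R_\cD(h_i)+\epsilon.
\]
\item If $r_t$ is too low, take the first $i$ with $r_i=r_t$. The event $\bR=r$
implies that round $i$ is an update, and so
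\[
R_S(h_i)\le r_i+\eta/2=r_t+\eta/2<R_\cD(h_i)-\epsilon.
\]
\end{itemize}
Neither the case nor the witness $h_i$ depends on $S$. Thus $\bR=r$ implies one
fixed event of the form~\eqref{eq:hoeffding}, which has probability at most
$\exp(-2\epsilon^2n)$.
\end{proof}

The statement of Blum and Hardt follows by weakening the bound.

\begin{corollary}[{\cite[Theorem~3.1]{BH15}}]\label{cor:bh}
For every analyst, all $t\le k$ and all $\epsilon,\eta>0$,
\[
\Pr\Bigl\{\Bigl|\min_{i\le t}R_\cD(f_i)-R_t\Bigr|>\epsilon+\eta\Bigr\}
\le\exp\bigl(-2\epsilon^2n+(1/\eta+2)\log(4t/\eta)+1\bigr).
\]
Moreover, for $\eta=(2\log(k+1)/n)^{1/3}$, with probability at least
$1-\exp(-n^{1/3})$,
\[
\lberr(R_1,\dots,R_k)\le2\eta=O\biggl(\frac{\log^{1/3}(kn)}{n^{1/3}}\biggr).
\]
\end{corollary}

\begin{proof}
If $\eta>2$, every score is $0$ and the error is at most $1<\eta$, so both claims
hold. Let $\eta\le2$, and note that
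$\binom{k+m}{m}=\prod_{j=1}^m(1+k/j)\le(k+1)^m$. The first claim is
Theorem~\ref{thm:ub} for $t$ rounds, together with $m\le1/\eta+2$ and
$t+1\le4t/\eta$. For the second, take $\epsilon=\eta$. Since $m\le2/\eta$, we have
$m\log(k+1)\le\eta^2n$, so the failure probability is at most
$\exp(-\eta^2n)\le\exp(-n^{1/3})$.
\end{proof}

The same lines prove the first claim if its logarithm is read in base two.

\subsection{A matching lower bound for the Ladder}

The proof of the main theorem is now complete. In this subsection we check that a
more elaborate analysis could gain only a constant factor in the expected error.

\begin{theorem}\label{thm:lb}
Let $2/k\le\eta\le1$. The supremum of $\E\,\lberr(R_1,\dots,R_k)$ for the Ladder,
over all $X,Y,\ell,\cD$ and all analysts, is within absolute constant factors of
\[
\Delta=\min\biggl\{1,\ \eta+\sqrt{\frac{\log(k\eta)}{\eta n}}\biggr\}.
\]
\end{theorem}

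\begin{proof}
Let $N=\binom{k+m}{m}$. As $1/(2\eta)\le m\le2/\eta$, we have
$\log N\le m\log(e(1+k/m))=O(\log(k\eta)/\eta)$. By Theorem~\ref{thm:ub}, the
error exceeds $\eta+\sqrt{\log(N)/(2n)}+u$ with probability at most
$\exp(-2u^2n)$, and it never exceeds $3/2$. Integrating over $u>0$ gives the upper
bound $O(\Delta)$.

For the lower bound, take $\ell(y',y)=y'$, where $Y$ is a finite subset of $[0,1]$
containing all the values used below. The true labels play no role. Submitting the
constant $\eta/2$ causes error $\eta/2$, which settles the case $\eta>1/8$. Assume
$\eta\le1/8$ and set
\[
p=\min\{\lfloor1/(8\eta)\rfloor,\,n\},\qquad
b=\min\{\lfloor\log_2(k\eta)\rfloor,\,\lfloor n/p\rfloor\},\qquad
d=pb.
\]
Then $\min\{n/2,\ \log_2(k\eta)/(32\eta)\}\le d\le n$. Let the instance
$x=(j,s)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, and let $Z_j$ be the sum of
the signs $s$ of the sample points with first coordinate~$j$. Split
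$\{1,\dots,d\}$ into $p$ blocks of size $b$. Put $v=n/d\ge1$ and
$\theta=b\sqrt v/4\le n$.

\medskip\noindent\emph{The attack.}
The analyst submits the constant $1$ and then treats the blocks in turn. For a
block $B$, with current score $R$, it runs through the vectors
$\sigma\in\{\pm1\}^B$, extended by zero outside $B$, and submits
\[
f_\sigma(j,s)=R-\eta-\frac\eta8\Bigl(s\sigma_j-\frac\theta n\Bigr).
\]
It leaves the block at the first update, or when the vectors are exhausted. An
update occurs exactly when $\langle\sigma,Z\rangle>\theta$. All values of
$f_\sigma$ are within $\eta/4$ of $R-\eta$, so an update lowers the score by
exactly~$\eta$. Since $|R_1-1|\le\eta/2$, these values lie in
$[1-p\eta-3\eta/4,\,1]\subseteq[1/2,1]$.

Let $\sigma^*$ be the sum of the vectors that caused updates. At most
$1+p2^b\le1+k/8<k$ rounds have been used. In the remaining rounds the analyst
submits $f^*(j,s)=(1-s\sigma^*_j)/2$. Every submission has true loss at least
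$1/2$, so~\eqref{eq:rule} gives
\begin{equation}\label{eq:attack}
\lberr(R_1,\dots,R_k)\ge\frac12-R_S(f^*)-\eta
=\frac{\langle\sigma^*,Z\rangle}{2n}-\eta.
\end{equation}

\noindent\emph{Its expected gain.}
A block $B$ produces an update exactly when $T=\sum_{j\in B}|Z_j|$
exceeds~$\theta$. We have $\E Z_j^2=v$ and $\E Z_j^4\le v+3v^2\le4v^2$, so
H\"older's inequality gives
$\E|Z_j|\ge(\E Z_j^2)^{3/2}/(\E Z_j^4)^{1/2}\ge\sqrt v/2$. Hence
$\E T\ge2\theta$, while $\E T^2\le b^2v=16\theta^2$. By Cauchy--Schwarz,
\[
2\theta\le\E T\le\theta+4\theta\sqrt{\Pr\{T>\theta\}},
\]
so each block produces an update with probability at least $1/16$. Therefore
$\E\langle\sigma^*,Z\rangle\ge p\theta/16=\sqrt{nd}/64$. By~\eqref{eq:attack}, the
expected error is at least $A-\eta$, where $A=\sqrt{d/n}/128$. The better of this
attack and the constant submission has expected error at least
\[
\frac15(A-\eta)+\frac45\cdot\frac\eta2=\frac{A+\eta}{5}=\Omega(\Delta).
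\qedhere
\]
\end{proof}

\section{Conclusion}

The Ladder is accurate because it can display few sequences of scores, and each
wrong sequence requires a large deviation of one classifier that can be named in
advance. The proof uses only the properties in~\eqref{eq:rule} and the fact that a
new score is a rounded empirical loss. It therefore also covers Zheng's
margin-free rule $R_t=\min\{R_{t-1},[R_S(f_t)]_\eta\}$. It does not give the same
rate for the parameter-free Ladder of~\cite{BH15}, whose scores lie on the much
finer grid of multiples of $1/n$. That variant is also outside the scope of the
original theorem.

\end{document}
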